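\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fr}{\mathrm{free}}
\newcommand{\pf}{\noindent\textbf{Proof} }

\begin{document}

\title{\textbf{Overfitting and Recovery Thresholds for Dynamic Dimension
Reduction in High Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A core component is a linear combination of $p$ regressors that is used,
with $k$ of its lags, to forecast $q$ time series. Its estimation is a
nonconvex problem. We find the limit of the unpenalized global optimum when
$k$ is fixed, $p$ and $q$ grow in proportion to the sample size $n$, and the
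errors are Gaussian and serially independent. The regressors must be
strictly exogenous and linearly independent, but are otherwise arbitrary.
For least squares with uncorrelated errors of unit variance we obtain a
finite dimensional variational formula, valid for any signal with bounded
rank and singular values $O(\sqrt n)$. It implies that, whatever the
regressors, a component fitted to noise explains a sum of squares
$(\sqrt p+\sqrt{(k+1)q})^2$ to first order. It also implies that no signal
with squared singular values below $\sqrt{pq/(k+1)}$ is recovered, and that
for every set of regressors some signals attain this threshold. For the
determinant criterion, with responses unrelated to the regressors and
$\lim(p+q)/n<1$, we find the largest canonical correlations that can be
attained jointly and the limit of the Wilks statistic. These do not depend
on the regressors either, and for $k\ge1$ they undergo a phase transition as
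$p/n$ increases.
\end{abstract}

\noindent\textit{Keywords:} Core Components; Dynamic Canonical Correlation;
Dynamic Redundancy Analysis; Operator Scaling; Phase Transition.

\section{Introduction}

Large sets of time series are often forecast through a few linear
combinations of the explanatory variables. When the number of coefficients
is comparable to the sample size, a fitted combination explains part of the
sample even if there is nothing to forecast. To use such a procedure we need
to know how large this spurious fit is, and how strong a true relationship
has to be before the procedure finds it.

For static reduced rank regression, with $p$ regressors, $q$ responses and
$n$ observations, both answers are known. In pure noise the first redundancy
component explains about $(\sqrt p+\sqrt q)^2$ (Geman, 1980), a fact used by
Bunea, She and Wegkamp (2011) to select the rank. A signal is recovered when
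its squared singular value exceeds $\sqrt{pq}$, see Baik, Ben Arous and
P\'ech\'e (2005) and Benaych-Georges and Nadakuditi (2012). The null
behavior of the canonical correlations was found by Wachter (1980) and, for
the largest one, by Johnstone (2008).

Dynamic methods use also the lags of the components. Pe\~na and Yohai (2016)
defined generalized dynamic principal components, and Pe\~na, Smucler and
Yohai (2019) gave a one-sided version. Both are consistent in models with
strong factors, see Smucler (2019) and the latter article. Pe\~na and Yohai
(2025) extended this approach to regression with their core components,
which give a dynamic redundancy analysis when fitted by least squares and a
dynamic canonical correlation analysis when a determinant is minimized. They
argue that the method suits high dimensional data because it has few
parameters, but their consistency theorem keeps the dimensions fixed.

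The static results do not carry over to this setting. With lags the optimum
is not, in general, given by a singular value decomposition. Besides, the
regressors cannot be reduced to a canonical form by rotating the
observations, because a rotation destroys the lag structure. Thus one would
expect the limits to depend on all the auto- and cross-correlations of the
regressors.

This article makes two contributions, both for Gaussian errors, strictly
exogenous regressors, a fixed number of lags and dimensions proportional to
$n$. The first is a formula for the global least squares optimum under
spherical errors and a weak signal of bounded rank. From it we derive the
noise level, the recovery threshold and the forecast loss. Contrary to the
expectation above, the noise level and the smallest recoverable signal are
the same for white noise regressors, random walks or deterministic trends.
The second contribution is a dynamic version of the upper edge of Wachter's
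law, under the null hypothesis of no relationship. It yields the limit of
the determinant criterion and shows that, when there are many regressors,
this criterion concentrates on one spurious direction. To our knowledge
these are the first exact limits for these estimators in this regime.

The proofs combine three known tools. The upper bounds use the comparison of
a Gaussian matrix with its free model, due to Bandeira, Boedihardjo and van
Handel (2023) and Bandeira, Cipolloni, Schr\"oder and van Handel (2024),
together with the argument behind the formula of Lehner (1999). The second
of these articles also finds phase transitions for the largest eigenvalue of
structured matrices. The lower bounds use Gaussian conditioning as in
Bolthausen (2014). The regressors disappear from the limits because of a
change of basis of the lags, which is a case of operator scaling (Gurvits,
2004; Franks, 2018). Gaussian min-max comparisons for matrix variables are
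studied in the recent preprints arXiv:2612.20278 and arXiv:2612.44434, but
we do not use them.

Section 2 defines the estimators and states the assumptions. Section 3
studies least squares and Section 4 the determinant criterion. Section 5
evaluates the limits in an example and Section 6 concludes. All proofs are
in the Appendix.

\section{The Core Components in High Dimension}

\subsection{Definition of the estimators}

We want to forecast $y_{t+h}\in\mathbb R^q$, $1\le t\le n$, from a vector
$x_t\in\mathbb R^p$ that stacks the explanatory series and any number of
their lags. A core component is a series $x_t'\beta$, and the forecast is a
linear function of its present value and $k$ lags. Put $\kappa=k+1$. Let $Y$
have rows $y_{t+h}'$, let $X_j$ have rows $x_{t-j}'$, and define the
$n\times\kappa$ matrix
\[
F(\beta)=(X_0\beta,\dots,X_k\beta).
\]
The fitted values are $F(\beta)\Gamma'$, where $\Gamma$ is $q\times\kappa$.
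We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the Frobenius norm and inner
product, $\|\cdot\|_\op$ for the largest singular value, and $\preceq$ for
the order of symmetric matrices. Without penalization, the criteria of
Pe\~na and Yohai (2025) are
\[
G_1=\frac1n\|Y-F(\beta)\Gamma'\|^2,\qquad
G_2=\det\Big[\frac1n(Y-F(\beta)\Gamma')'(Y-F(\beta)\Gamma')\Big].
\]
Let $H_\beta$ be the orthogonal projection on the columns of $F(\beta)$. The
global optima are measured by the explained sum of squares and by the Wilks
statistic,
\[
R=\|Y\|^2-n\inf G_1=\sup_\beta\|H_\beta Y\|^2,\qquad
L=-\log\frac{\inf G_2}{\det(Y'Y/n)}.
\]

\subsection{Assumptions}

All the matrices may change with $n$. We use the following conditions.

P1. The lag $k$ is fixed, $q/n\to a\in(0,\infty)$ and $p/n\to b\in(0,1]$.

P2. The regressors are not random, and the $(n+k)\times p$ matrix with rows
$x_{1-k}',\dots,x_n'$ has rank $p$.

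P3. $Y=S+E$, where $E$ has independent N$(0,1)$ entries and the signal $S$
is a nonrandom matrix of bounded rank with $\|S\|_\op^2=O(n)$.

P4. The rows of $Y$ are independent N$(0,\Sigma)$, with $\Sigma$
nonsingular, and $a+b<1$.

Random regressors that are independent of the errors are covered by
conditioning. No stationarity or bound on the condition number is needed.
The signal in P3 need not be a core component, so the model may be
misspecified. On the other hand, P2 excludes lags of the responses as
regressors. Some restriction of this kind is necessary: even for $k=0$, the
null law of the canonical correlations changes when the regressors are the
cumulated responses (Onatski and Wang, 2018).

\section{Dynamic Redundancy Analysis}

\subsection{The value of the global optimum}

For a symmetric $\kappa\times\kappa$ matrix $\Lambda$ and a $q\times\kappa$
matrix $A$ with columns $A_0,\dots,A_k$, put
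\[
C(\Lambda)=\sum_{i,j=0}^k\Lambda_{ij}X_i'X_j,\qquad
d(A)=\sum_{j=0}^kX_j'SA_j .
\]
By P2, $C(\Lambda)\succ0$ when $\Lambda\succ0$. Define
\begin{align}
R^*(S)=\sup_{A,\;P\succ A'A}\ \inf_{0\prec\Lambda\prec P}\Big\{&
d(A)'C(\Lambda)^{-1}d(A)+\tr[C(\Lambda)^{-1}C(P)]\notag\\
&+q\tr[(P-\Lambda)^{-1}(P-A'A)]\Big\},\label{formula}
\end{align}
where the columns of $A$ belong to the row space of $S$. This problem is not
random, and its number of variables does not grow with $n$.

\begin{theorem}
Assume P1, P2 and P3. Then $R=R^*(S)+o_P(n)$.
\end{theorem}
\pf See the Appendix.

\subsection{The noise level and the recovery threshold}

The forecast does not change if the $\kappa$ lags are replaced by another
basis, $F(\beta)M$. We call a nonsingular $M$ \emph{balancing} if
\[
\Ex[M'F(\beta)'F(\beta)M]=(p/\kappa)I
\quad\text{for}\quad\beta\sim\mathrm N(0,C(MM')^{-1}).
\]
In such a basis the $p$ degrees of freedom of $\beta$ are shared equally by
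the $\kappa$ columns. Lemma 1 in the Appendix shows that a balancing matrix
exists under P2 as soon as $p>k\kappa$. The reason is that a nonzero filter
with $k$ lags can annihilate only a $k$-dimensional space of series.

We say that the signal is \emph{balanced with strength} $\theta$ if
$S=\theta F_0W'$, where $W'W=I_\kappa$, $F_0=F(\beta_0)M$ with $M$ balancing,
and $F_0'F_0\to I$. Such signals exist for any regressors, because a typical
$\beta_0$ from the normal law above has this property after rescaling. Put
$\theta_0^2=\sqrt{pq/\kappa}$ and
\[
\Phi(\theta)=\begin{cases}
(\sqrt p+\sqrt{\kappa q})^2&\text{if }\theta\le\theta_0,\\
p+\kappa q+\kappa\theta^2+pq/\theta^2&\text{if }\theta>\theta_0.
\end{cases}
\]

\begin{theorem}
Assume P1, P2 and P3. Then, for large $n$,
\[
\Phi(0)\le R^*(S)\le\Phi(\|S\|_\op).
\]
In particular, if $S=0$ or, more generally, $\|S\|_\op\le\theta_0$, then
\[
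R=\big(\sqrt p+\sqrt{(k+1)q}\big)^2+o_P(n).
\]
If the signal is balanced with strength $\theta$, then
$R=\Phi(\theta)+o_P(n)$.
\end{theorem}
\pf See the Appendix.

\medskip
Counting parameters suggests a spurious fit of $p+\kappa q$. The theorem
shows that this misses the term $2\sqrt{\kappa pq}$, which has the same
order. When $p=n+k$ the component is an arbitrary series, and we obtain the
noise level $(\sqrt n+\sqrt{\kappa q})^2$ for the first generalized dynamic
principal component without intercept.

\subsection{The forecast loss}

Let $\widehat Y=H_{\widehat\beta}Y$ be any fit with
$\|\widehat Y\|^2=R-o_P(n)$. If it is used to forecast new responses at the
same values of the regressors, its excess squared error is
$\|\widehat Y-S\|^2$.

\begin{theorem}
Assume P1, P2 and P3.

(a) Suppose that $R^*(tS)/n\to r(t)$ for $0\le t\le2$ and that $r$ is
differentiable at $1$. Then, in probability,
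\[
\frac{\ip{\widehat Y}S}n\to\frac{r'(1)}2,\qquad
\frac{\|\widehat Y-S\|^2-\|S\|^2}n\to r(1)-r'(1).
\]
Moreover, $r'(1)>0$ if and only if $r(1)>(\sqrt b+\sqrt{\kappa a})^2$.

(b) If $\|S\|_\op\le\theta_0$, then $\ip{\widehat Y}S=o_P(n)$ and
$\|\widehat Y-S\|^2=\|S\|^2+\Phi(0)+o_P(n)$.

(c) If the signal is balanced with strength $\theta$ and
$\lim\theta/\theta_0>1$, then
\[
\ip{\widehat Y}S=\kappa\theta^2-\frac{pq}{\theta^2}+o_P(n),\qquad
\|\widehat Y-S\|^2=p+\kappa q+\frac{3pq}{\theta^2}+o_P(n).
\]
\end{theorem}
\pf See the Appendix.

\medskip
Thus, below $\theta_0$ the least squares fit is asymptotically orthogonal to
the signal, and for no sequence of regressors can this bound be increased.
Static reduced rank regression on all the lags, with
$p_1=\operatorname{rank}(X_0,\dots,X_k)$ regressors, needs
$\theta^2>\sqrt{p_1q}$. Since $p-k\le p_1\le\kappa p$, for balanced signals
the core component lowers the threshold by a factor that is asymptotically
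between $\sqrt\kappa$ and $\kappa$.

\section{Dynamic Canonical Correlation}

In this section $\beta$ ranges over the dense set where $F(\beta)$ has rank
$\kappa$. Let $\rho_1(\beta)\ge\dots\ge\rho_\kappa(\beta)$ be the uncentered
canonical correlations between $F(\beta)$ and $Y$, so that
\[
L=\sup_\beta\sum_{j=1}^\kappa-\log(1-\rho_j(\beta)^2).
\]
Consider the increasing function
\[
w(x)=\sqrt{a(1-x)}+\sqrt{x(1-a)},\qquad0\le x\le1-a .
\]
Under P4, $w(x)$ is the limit of the largest static canonical correlation
with $xn$ regressors. Therefore
$u_j(\beta)=w^{-1}(\max\{\rho_j(\beta),\sqrt a\})$ is the number of
regressors, divided by $n$, that a static analysis would need to produce the
correlation $\rho_j(\beta)$ from noise. The next theorem says that a core
component can distribute its $p$ regressors among the $\kappa$ correlations
in any proportions, and can do no better.

\begin{theorem}
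Assume P1, P2 and P4. Then the following limits hold in probability.

(a) $\sup_\beta\sum_ju_j(\beta)\to b$.

(b) If $b_1\ge\dots\ge b_\kappa\ge0$ and $\sum_jb_j=b$, then
$\inf_\beta\max_j|\rho_j(\beta)-w(b_j)|\to0$.
\end{theorem}
\pf See the Appendix.

\medskip
The determinant criterion chooses among these proportions. Let
$\psi(x)=-\log(1-w(x)^2)$, which has a unique inflection point $x_*$ in
$(0,1-a)$, and put
\begin{equation}\label{Lstar}
L^*=\max\Big\{\sum_{j=1}^\kappa\psi(b_j):\ b_j\ge0,\ \sum_jb_j=b\Big\}.
\end{equation}

\begin{theorem}
Assume P1, P2 and P4. Then $L\to L^*$ in probability. If $\widehat\beta$
attains $L$ up to $o_P(1)$, the distance from $(u_j(\widehat\beta))_j$ to the
set of maximizers of (\ref{Lstar}) tends to zero in probability. For $k\ge1$
there is $b_*=b_*(a,k)<1-a$, with $x_*\le b_*\le\kappa x_*$, such that:

(a) If $b<b_*$, the only maximizer is $(b/\kappa,\dots,b/\kappa)$.

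(b) If $b>b_*$, every maximizer has $k$ equal positive coordinates and one
that is strictly larger. As $b\uparrow1-a$, the $k$ equal coordinates tend to
zero.
\end{theorem}
\pf See the Appendix.

\medskip
Pe\~na and Yohai (2025) prefer $G_1$ because $G_2$ can be dominated by one
response that is almost perfectly predictable. Part (b) shows that a similar
concentration occurs when no response is predictable at all.

These results also give critical values. For any $\varepsilon>0$, the tests
that reject when $R>(1+\varepsilon)\Phi(0)$ or when $L>L^*+\varepsilon$ have
levels tending to zero under their respective null hypotheses. The second
does not require knowledge of $\Sigma$. Both remain valid if the statistic is
evaluated at a penalized estimator or at a local optimum, since this can
only decrease it.

\section{A Numerical Example}

We evaluate the limits for $q/n\to0.1$, $p/n\to0.5$ and no signal.
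Table~\ref{tab} compares a static component with a component that has one
lag. Its first column is the value that a chi-square approximation, with one
degree of freedom per parameter, would assign to both $R/n$ and $L$.

\begin{table}[h]
\caption{Limits under pure noise for $a=0.1$ and $b=0.5$}\label{tab}
\centering
\begin{tabular}{c|ccccc}
&$b+\kappa a$&$R/n$&$L$&$\rho_1$&$\rho_2$\\\hline
$k=0$&0.60&1.05&1.61&0.894&\\
$k=1$&0.70&1.33&1.75&0.887&0.433\\\hline
\end{tabular}
\end{table}

Here $x_*\approx0.145$, so for $k=1$ we have $b_*<0.3$ and the example is in
the concentrated phase. The optimal proportions are about $0.484$ and
$0.016$. An equal split would give two correlations of $0.748$ and the
smaller value $1.64$ of the criterion.

\section{Conclusions}

Under Gaussian errors and strictly exogenous regressors, we have found the
first order behavior of the global optimum that defines a core component.
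The noise levels of the two criteria, and the smallest signal that least
squares can recover, depend only on the dimensions and on the number of
lags. The dynamics of the regressors matter through their relation with the
signal, which is described by (\ref{formula}).

We have not obtained the fluctuations around these limits, or the behavior
of the determinant criterion when there is a signal. The cases of
non-Gaussian errors, of lagged responses among the regressors and of the
later components of the sequential procedure also remain open.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Notation and auxiliary results.}

Except in the proofs of Theorems 3 and 5, we divide $Y$, $S$, $E$ and
$\theta$ by $\sqrt n$, and write $a=q/n$ and $b=p/n$. When $a<1$ we put
$\alpha=\arcsin\sqrt a$, so that $w(\sin^2\phi)=\sin(\alpha+\phi)$.

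A matrix is \emph{standard} if its entries are independent N$(0,1/n)$. An
affine map is \emph{bounded} if its constant term and its linear part have
norm $O(1)$. Let $Z$ be standard with $n$ rows and $O(1)$ columns, and let
$V_1(Z),V_2(Z)$ be bounded affine functions with $O(1)$ columns. By the
usual concentration of Gaussian quadratic forms, for each $\delta>0$,
\begin{equation}\label{conc}
\Pr(\|V_1'V_2-\Ex V_1'V_2\|>\delta)\ \text{ is exponentially small in }n .
\end{equation}
We also use that $\|E\|_\op=O_P(1)$ and that, if $\lim a<1$, the smallest
singular value of $E$ is $1-\sqrt a+o_P(1)$.

The letter $\cV$ always denotes one of the $p$-dimensional spaces
$\{F(\beta)M:\beta\in\mathbb R^p\}$, with $M$ nonsingular, and $\Pi$ is the
orthogonal projection of $\mathbb R^{n\times\kappa}$ on it. For symmetric
$\Lambda$, let $K_\Lambda F=\Pi(F\Lambda)$, an operator on $\cV$ with
$\ip F{K_\Lambda F}=\tr(\Lambda F'F)$. For a positive definite operator $K$
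on $\cV$ put
\[
B(K)=\frac1n\sum_{i=1}^pF_i'F_i,
\]
where $F_1,\dots,F_p$ is a basis of $\cV$ with $\ip{F_i}{KF_j}=\delta_{ij}$.
Then $B(K)=\Ex F'F$ for $F=K^{-1/2}\Pi Z$ and $Z$ standard. Hence $B(K)$ is
linear and monotone in $K^{-1}$, and $\tr B(K)=n^{-1}\tr K^{-1}$. The matrix
$M$ is balancing exactly when $B(I)=(b/\kappa)I$.

\begin{lemma}
Assume P2, with $k$ fixed.

(a) If $p>2k$, then $F(\beta)$ has rank $\kappa$ for almost every $\beta$.

(b) If $b_j>k/n$ for all $j$ and $\sum_jb_j=b$, there is $\cV$ with
$B(I)=\diag(b_j)$.

(c) For every $\cV$ there is $\Omega\succeq0$ with $\tr\Omega=1$,
$K_\Omega\succ0$ and $B(K_\Omega)\preceq bI$.

(d) There is a family of $n^{O(1)}$ spaces $\cV$ such that the projection on
any $\cV$ is within $1/n$, in operator norm, of the projection on one of
them.
\end{lemma}

\pf For $v\ne0$, the equation $F(\beta)v=0$ imposes $n$ independent linear
conditions on the $n+k$ numbers $x_t'\beta$. By P2 its solutions form a
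space of dimension at most $k$. Equivalently, $C(vv')$ has rank at least
$p-k$.

(a) The algebraic set of pairs $(v,\beta)$ with $\|v\|=1$ and $F(\beta)v=0$
has dimension at most $2k$. So its projection on $\mathbb R^p$ has measure
zero.

(b) On the upper triangular matrices with positive diagonal, consider
\[
\varphi(M)=\log\det C(MM')-2n\sum_jb_j\log M_{jj}.
\]
This function is scale invariant, so we take $\|M\|_\op=1$. Let $\mu$ be the
smallest singular value of $M$. Then $2MM'\succeq vv'+\mu^2I$ for some unit
vector $v$. For fixed $n$, the $p-k$ largest eigenvalues of $C(vv')$ are
bounded away from zero by compactness, and $C(I)\succ0$. Thus
$\det C(MM')\ge c_0\mu^{2k}$ for some $c_0>0$. Since $M_{jj}\le1$ and
$\prod_jM_{jj}\le\mu$,
\[
\varphi(M)\ge\log c_0+2(n\min_jb_j-k)\log(1/\mu),
\]
and therefore $\varphi$ has a minimizer $M$. Differentiating along
$M(I+\varepsilon N)$ gives $\tr[N(B(I)-\diag(b_j))]=0$ for every upper
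triangular $N$. As $B(I)$ is symmetric, (b) follows.

(c) We use the argument of Kiefer and Wolfowitz (1960). Let $\Omega$
maximize $\log\det K_\Omega$ subject to $\Omega\succeq0$ and $\tr\Omega=1$.
For a unit vector $v$, the derivative in the direction $vv'-\Omega$ is
$nv'B(K_\Omega)v-p$, and it cannot be positive.

(d) Each entry of $\Pi$ is a ratio $\pi_{ij}(M)/\det C(MM')$ of polynomials
of degree at most $2p$ in $\kappa^2$ variables. The signs of the polynomials
$\pi_{ij}(M)-u\det C(MM')$, for $u\in n^{-3}\mathbb Z\cap[-1,1]$, determine
all the entries within $n^{-3}$. Now $m$ polynomials of degree at most $d$
in $l$ variables have at most $(c_1md)^l$ sign patterns, with $c_1$ an
absolute constant (Warren, 1968; Pollack and Roy, 1993). It is enough to
take one $M$ for each pattern that occurs. $\square$

\begin{lemma}
Assume P1 and P2, let $E$ be standard of size $n\times q$, and fix
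$\delta>0$. For $n$ large, uniformly in the given $\cV$, $K$ and $D$, each of
the following statements has probability at least $1-e^{-\sqrt n}$.

(a) Given an operator $K\succ0$ on $\cV$ and a matrix $D\succ0$, for all
$F\in\cV$ and $U\in\mathbb R^{q\times\kappa}$,
\begin{align*}
2\ip F{EU}\le{}&\ip F{KF}+\tr(DF'F)+\tr[(B(K)+aD^{-1})U'U]\\
&+\delta(\|F\|^2+\|U\|^2).
\end{align*}

(b) Suppose $\lim a<1$. Fix a set $J$ of columns and angles
$\omega_j\in(\lim\alpha,\pi/2)$, and put
\[
\mu_j=\frac{\sin2(\omega_j-\alpha)}{\sin2\omega_j},\qquad
\nu_j=\sin^2(\omega_j-\alpha)+\mu_j\cos^2\omega_j .
\]
With $\Omega$ as in Lemma 1(c), for all $F\in\cV$ and all $U$, with columns
$f_j$ and $\xi_j$,
\[
\sum_{j\in J}\big(\nu_j\|f_j\|^2-\mu_j\|f_j-E\xi_j\|^2\big)
\le b\tr(\Omega F'F)+\delta(\|F\|^2+\|U\|^2).
\]
\end{lemma}

\pf We first state the comparison results. Let $T=T_0+\sum_ig_iT_i$ be a
$d\times d$ matrix, with $g_i$ independent N$(0,1)$. Its free model is
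$T_\fr=T_0\otimes1+\sum_iT_i\otimes(\ell_i+\ell_i^*)$. Here the $\ell_i$ are
the creation operators on the full Fock space $\mathcal H$, which satisfy
$\ell_i^*\ell_j=\delta_{ij}$. Let $v^2$ be the operator norm of the
covariance matrix of the entries of $T$, and let $\sigma^2$ be the larger of
$\|\sum_{i\ge1}T_iT_i'\|_\op$ and $\|\sum_{i\ge1}T_i'T_i\|_\op$. Then
$\|T_\fr\|_\op\le\|T_0\|_\op+2\sigma$. For $t>(v\sigma)^{1/2}(\log d)^{3/4}$
and an absolute constant $c_2$, each of the following holds with probability
at least $1-e^{-t^2/v^2}$.
\begin{enumerate}
\item If $T$ is symmetric, its eigenvalues are within $c_2t$ of the spectrum
of $T_\fr$ (Bandeira et al., 2023, Theorem 2.1).
\item For a given symmetric $N$, the eigenvalues of $TT'+N$ are within
$c_2t(\|T_\fr\|_\op+\|N\|_\op^{1/2}+t)$ of the spectrum of
$T_\fr T_\fr^*+N\otimes1$ (Bandeira et al., 2024, Theorem 2.5).
\end{enumerate}
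Statements (a) and (b) say that a quadratic form in $(F,U)$, of the first
and second type respectively, has no eigenvalue below $-\delta$. Rectangular
matrices are completed with zeros. In both cases $d=O(n)$, $\sigma=O(1)$ and
$v=O(n^{-1/2})$, because the random part of $T$ is obtained from $O(1)$
copies of $E$ by multiplication with bounded matrices. In (b), $T_0$ and $N$
are also bounded. Taking $t=n^{-1/5}$, it is enough to prove both
inequalities with $\delta=0$ in the free model. There $F\in\cV\otimes
\mathcal H$, the entries of $U$ belong to $\mathcal H$, and $F'F$ and $U'U$
are the Gram matrices of the columns. All the coefficients are real, so we
may take $\mathcal H$ real.

Let $\mathsf L_1:\mathcal H^q\to\mathcal H^n$ have $(i,j)$ entry
$\ell_{ij}/\sqrt n$, and let $\mathsf L_2:\mathcal H^n\to\mathcal H^q$ have
$(j,i)$ entry $\ell_{ij}/\sqrt q$. Both are isometries, and
$E_\fr=\mathsf L_1+\sqrt a\,\mathsf L_2^*$. For any scalar $n\times n$ matrix
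$N$ we have $\mathsf L_1^*N\mathsf L_1=(n^{-1}\tr N)I$. Applying this to the
$\kappa^2$ blocks of $\Pi K^{-1}\Pi$ we get
\begin{equation}\label{key}
\|K^{-1/2}\Pi\mathsf L_1U\|^2=\tr[B(K)U'U].
\end{equation}
Hence $2\ip F{\mathsf L_1U}\le\ip F{KF}+\tr[B(K)U'U]$. Also
\[
2\sqrt a\ip{\mathsf L_2F}U\le\tr(DF'F)+a\tr(D^{-1}U'U),
\]
and the sum of these two inequalities is (a).

For (b), (\ref{key}) shows that $K_\Omega^{-1/2}\Pi\mathsf L_1$ has norm at
most $\sqrt b$. Taking adjoints,
\begin{equation}\label{budget}
\sum_j\|\mathsf L_1^*f_j\|^2\le b\tr(\Omega F'F).
\end{equation}
Let $\|f\|=1$ and $\|\mathsf L_1^*f\|=\sin\phi$, with $0\le\phi\le\pi/2$. Then
$\|f-\mathsf L_1\xi\|^2=\cos^2\phi+\|\mathsf L_1^*f-\xi\|^2$, and the
Cauchy--Schwarz inequality gives
\[
\|f-E_\fr\xi\|\ge\cos\alpha\cos\phi+\sin\alpha\,(\|\xi\|-\sin\phi)
-\sin\alpha\,\|\xi\|=\cos(\alpha+\phi).
\]
The function $g(\phi)=\sin^2\phi+\mu_j\cos^2(\alpha+\phi)$ is a constant plus
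a sinusoid. At $\phi=\omega_j-\alpha$ we have $g'=0$ and
$g''=2\sin2\alpha/\sin2\omega_j>0$, so its minimum is $\nu_j$. If
$\phi>\pi/2-\alpha$, then $\sin^2\phi\ge g(\pi/2-\alpha)\ge\nu_j$. In all
cases, by homogeneity,
\[
\|\mathsf L_1^*f\|^2+\mu_j\|f-E_\fr\xi\|^2\ge\nu_j\|f\|^2 .
\]
Summing over $j\in J$ and using (\ref{budget}) proves (b). $\square$

\begin{lemma}
Assume P1. Let $E$ be standard of size $n\times q$, and let $W$ be a nonrandom
matrix with $q$ rows and $O(1)$ orthonormal columns, possibly none. Let
$V=V(EW,Z)\in\mathbb R^{n\times\kappa}$ be a bounded affine function of $EW$
and of $Z\in\mathbb R^{n\times\kappa}$. Suppose that $\Ex V'V\preceq I$ when
$Z$ is standard and independent of $EW$. Let $H=H(EW,Z)$ be any measurable
orthogonal projection of rank $\kappa$. For every $\eta>0$ we can construct,
on an extended probability space, such a standard $Z$ and a matrix $U$ for
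which, with probability tending to one,
\begin{gather}
\|EU-Z-\sqrt aV\|\le\eta,\label{c1}\\
\|HE(I-WW')\|^2\ge\|H(Z+\sqrt aV)\|^2+a(\kappa-\|HV\|^2)-\eta.\label{c2}
\end{gather}
\end{lemma}

\pf Multiplying $V$ by a constant slightly smaller than one, we may assume
that $P_0=I-\Ex V'V\succeq\tau I$ for a fixed $\tau>0$. Write
$V=V_*(EW)+\mathcal K(Z)$, with $\mathcal K$ linear. The map
$\mathcal T(P)=\Ex[\mathcal K(ZP^{1/2})'\mathcal K(ZP^{1/2})]$ is linear and
monotone, and $I=P_0+\Ex V_*'V_*+\mathcal T(I)$. Put
$P_1=\Ex V_*'V_*+\mathcal T(P_0)$ and $P_{i+1}=\mathcal T(P_i)$ for $i\ge1$. By
induction,
\begin{equation}\label{tail}
0\preceq I-\sum_{i=0}^mP_i=\mathcal T^m(I-P_0)\preceq(1-\tau)^mI .
\end{equation}

Fix $m$. We observe $E$ along directions chosen one after another. At each
stage, the block of $E$ orthogonal to all the left and right directions
already used is standard, conditionally on the past. Let $U_0$ be a
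nonrandom $q\times\kappa$ matrix with orthonormal columns, orthogonal to $W$.
Observe $EW$ and $Z_0=EU_0$, and put $O_0=0$. For $i=1,\dots,m$ proceed as
follows.
\begin{enumerate}
\item Let $V_i=\mathcal K(Z_{i-1}P_{i-1}^{1/2})$, adding $V_*$ if $i=1$. By
(\ref{conc}), $V_i'V_i=P_i+o_P(1)$. For $j<i$ we have $O_j'V_i=o_P(1)$, since
$Z_{i-1}$ is independent of $O_j$. By polar decomposition,
$V_i=O_iP_i^{1/2}+o_P(1)$, where $O_i$ has orthonormal columns, orthogonal to
those of the previous $O_j$.
\item Observe $E'O_i$. Its part orthogonal to $W,U_0,\dots,U_{i-1}$ is
conditionally standard. So it equals $U_i(\sqrt aI+o_P(1))$, where $U_i$ has
orthonormal columns.
\item Observe $EU_i$. We know that $O_j'EU_i=0$ for $j<i$ and that
$O_i'EU_i=\sqrt aI+o_P(1)$, and the rest is conditionally standard. Complete
it with independent normal variables in the directions $O_1,\dots,O_i$. This
gives a standard $Z_i$, independent of the past, with
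$EU_i=Z_i+\sqrt aO_i+o_P(1)$.
\end{enumerate}
Take a further independent standard matrix $Z_*$ and define
\[
U=\sum_{i=0}^mU_iP_i^{1/2},\qquad
Z=\sum_{i=0}^mZ_iP_i^{1/2}+Z_*\Big(I-\sum_{i=0}^mP_i\Big)^{1/2}.
\]
Then $Z$ is standard and independent of $EW$. Write $\approx$ for equality up
to $O((1-\tau)^{m/2})+o_P(1)$. By (\ref{tail}),
$\sum_iZ_iP_i^{1/2}\approx Z$ and
$\sum_iO_iP_i^{1/2}\approx\sum_iV_i\approx V(EW,Z)$. This gives (\ref{c1}) for
large $m$.

The block of $E$ that has not been observed is conditionally independent of
$H$. Thus
\begin{align*}
\|HE(I-WW')\|^2&=\sum_i\|H(Z_i+\sqrt aO_i)\|^2
+a\Big(\kappa-\sum_i\|HO_i\|^2\Big)+o_P(1)\\
&=a\kappa+\sum_i\big(\|HZ_i\|^2+2\sqrt a\ip{HZ_i}{O_i}\big)+o_P(1).
\end{align*}
The regression residual $Z_i-ZP_i^{1/2}$ is independent of $(EW,Z)$, and hence
of $H$. It has independent centered rows with covariance at most $I/n$, so
$HZ_i=HZP_i^{1/2}+o_P(1)$. The last display is therefore
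$\approx a\kappa+\|HZ\|^2+2\sqrt a\ip{HZ}V$, which gives (\ref{c2}).
$\square$

\subsection{Proof of Theorem 1.}

The matrices $\Gamma$ of full rank are dense, and they can be written as
$UM'$ with $U'U=I$. Hence
\begin{equation}\label{primal}
R/n=\sup\{2\ip F{YU}-\|F\|^2:\ \cV,\ F\in\cV,\ U'U=I\}.
\end{equation}
In (\ref{formula}) replace $(A,P,\Lambda)$ by $(AM',MM',M\Lambda M')$. With
$N=I-A'A$ and $D=I-\Lambda$ we obtain
\begin{gather*}
R^*(S)/n=\sup_{\cV,\;A'A\prec I}\ \inf_{0\prec\Lambda\prec I}\Psi,\\
\Psi=\ip{\Pi SA}{K_\Lambda^{-1}\Pi SA}+\tr B(K_\Lambda)+a\tr(D^{-1}N).
\end{gather*}
The function $\Psi$ is nonnegative, convex in $\Lambda$, and uniformly bounded
at $\Lambda=I/2$. So the restriction
$\varepsilon I\preceq\Lambda\preceq(1-\varepsilon)I$ raises the infimum by at
most $O(\varepsilon)$. Let the columns of $W$ be an orthonormal basis of the
row space of $S$.

\emph{Upper bound.} Fix $\cV$, $A$ and the best $\Lambda$ under this
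restriction. Put $K=K_\Lambda$, $y=\Pi(YA)$ and
$\gamma=\ip y{K^{-1}y}+\delta$. By (\ref{conc}), outside an event of
exponentially small probability, $\|y\|=O(1)$ and
\[
\gamma\le\ip{\Pi SA}{K^{-1}\Pi SA}+\tr[B(K)A'A]+2\delta .
\]
The operator $K_1=K-\gamma^{-1}y\otimes y$ has inverse
$K^{-1}+\delta^{-1}(K^{-1}y)\otimes(K^{-1}y)$. Thus $K_1\succ0$ and
$B(K_1)=B(K)+O(1/n)$. It depends only on $EW$, which is independent of
$E(I-WW')$. Therefore Lemma 2(a) applies conditionally, with $K_1$ and $D$, to
all $U_1$ such that $W'U_1=0$.

For $U=A+U_1$ we have $\ip F{YU}=\ip Fy+\ip F{EU_1}$ and
$2\ip Fy\le\gamma+\ip Fy^2/\gamma$. Moreover,
\[
\ip Fy^2/\gamma+\ip F{K_1F}+\tr(DF'F)=\|F\|^2 .
\]
Adding these relations to the inequality of the lemma we get
\begin{equation}\label{upper}
2\ip F{YU}-\|F\|^2\le\Psi+O(\delta)+o(1)
\le R^*(S)/n+O(\varepsilon+\delta)+o(1)
\end{equation}
whenever $F\in\cV$, $\|F\|=O(1)$ and $U_1'U_1=N+O(1/n)$.

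By a union bound, with probability tending to one (\ref{upper}) holds for all
$\cV$ in the family of Lemma 1(d) and all $A$ in a $1/n$-net, since there are
$n^{O(1)}$ such pairs. In (\ref{primal}) we may take $F=\Pi(YU)$, which is
bounded. Replacing $\cV$ and $WW'U$ by their nearest points in the nets, and
$F$ by its projection on the new space, changes the objective by $O_P(1/n)$.
As $\varepsilon$ and $\delta$ are arbitrary, $R\le R^*(S)+o_P(n)$.

\emph{Lower bound.} Choose $\cV$ and $A$ that attain the supremum up to
$\varepsilon$, and multiply $A$ by $\sqrt{1-\varepsilon}$. Then
$N\succeq\varepsilon I$ and $\inf_\Lambda\Psi\ge R^*(S)/n-O(\varepsilon)$. Let
$\Lambda$ minimize $\Psi$ on $\varepsilon I\preceq\Lambda\prec I$. The minimum
exists because $\Psi\to\infty$ when $D$ becomes singular. For $Z$ standard and
independent of $EW$, put
\[
\Xi=YA+ZN^{1/2},\qquad F=K_\Lambda^{-1}\Pi\Xi,\qquad Q=\Ex F'F .
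\]
Since $\Xi-SA$ is standard, the first two terms of $\Psi$ add up to
$\Ex\ip{\Pi\Xi}{K_\Lambda^{-1}\Pi\Xi}=\tr(\Lambda Q)$. The gradient of $\Psi$
with respect to $\Lambda$ is
\begin{equation}\label{grad}
\Delta=aD^{-1}ND^{-1}-Q .
\end{equation}
At the minimum $\Delta\succeq0$ and $(\Lambda-\varepsilon I)\Delta=0$, so that
$D\Delta=(1-\varepsilon)\Delta$. It follows that
\[
\Psi=\tr Q+(1-\varepsilon)\tr\Delta,\qquad
aN=DQD+(1-\varepsilon)^2\Delta .
\]
Hence the bounded affine function $V=a^{-1/2}FDN^{-1/2}$ satisfies
$\Ex V'V\preceq I$ and
\[
a(\kappa-\Ex\|V\|^2)=(1-\varepsilon)^2\tr(N^{-1}\Delta)
\ge(1-\varepsilon)^2\tr\Delta .
\]

Let $H$ be the projection on the columns of $F$. It is of the form $H_\beta$,
and $HV=V$. As $F$ has a density on $\cV$, Lemma 1(a) shows that $H$ has rank
$\kappa$ almost surely. By (\ref{c2}) and (\ref{conc}),
\[
R/n\ge\|HY\|^2\ge\|H(YW,\ Z+\sqrt aV)\|^2
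+(1-\varepsilon)^2\tr\Delta-\eta-o_P(1).
\]
Multiply the block matrix $(YW,\ Z+\sqrt aV)$ on the right by
$(A'W,\ N^{1/2})'$, which has orthonormal columns. The result is $\Xi+FD$, and
\[
\ip F{\Xi+FD}=\tr(\Lambda F'F)+\tr(DF'F)=\|F\|^2 .
\]
So the first term of the bound is at least
$\|H(\Xi+FD)\|^2\ge\|F\|^2=\tr Q+o_P(1)$. We conclude that
$R/n\ge(1-\varepsilon)\Psi-\eta-o_P(1)$. Letting $\eta$ and $\varepsilon$ tend
to zero proves the theorem.

\subsection{Proof of Theorem 2.}

Let $\theta=\|S\|_\op$ and $u=\|A\|^2\in[0,\kappa)$. Taking
$\Lambda=\lambda I$,
\begin{equation}\label{scalar}
\inf_\Lambda\Psi\le\inf_{0<\lambda<1}
\Big\{\frac{b+\theta^2u}\lambda+\frac{a(\kappa-u)}{1-\lambda}\Big\}
=\big(\sqrt{b+\theta^2u}+\sqrt{a(\kappa-u)}\big)^2 .
\end{equation}
The sum of the square roots is concave in $u$. Its maximum is at $u_*=0$ if
$\kappa\theta^4\le ab$, and at $u_*=(\kappa\theta^4-ab)/(\theta^4+a\theta^2)$
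otherwise. The corresponding values of (\ref{scalar}) are
$(\sqrt b+\sqrt{\kappa a})^2$ and $(1+a/\theta^2)(b+\kappa\theta^2)$. This is
the upper bound.

For the lower bound take $A=0$ and, by Lemma 1(b), a space with
$B(I)=(b/\kappa)I$. At $\Lambda=\lambda I$ we have $Q=\lambda^{-2}(b/\kappa)I$,
so the gradient (\ref{grad}) is a multiple of $I$ and vanishes at the best
$\lambda$. By convexity, $\inf_\Lambda\Psi=(\sqrt b+\sqrt{\kappa a})^2$.

For a balanced signal $S=\theta F_0W'$ we have $\|S\|_\op=\theta+o(1)$. Take
the space of its balancing matrix and $A=\sqrt{u_*/\kappa}\,W$. Then
$\Pi SA=SA$, and at $\Lambda=\lambda I$ we have
$Q=\lambda^{-2}\kappa^{-1}(b+\theta^2u_*)I+o(1)$. The best $\lambda$ in
(\ref{scalar}) stays away from $0$ and $1$, and the gradient there is $o(1)$.
By convexity, (\ref{scalar}) is an equality up to $o(1)$. The statements on
$R$ now follow from Theorem 1.

\subsection{Proof of Theorem 3.}

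Let $R_t$ be the value of $R$ for the data $tS+E$. Since
$\ip Y{\widehat Y}=\|\widehat Y\|^2$,
\begin{equation}\label{sub}
R_t\ge2\ip{tS+E}{\widehat Y}-\|\widehat Y\|^2
=R_1+2(t-1)\ip S{\widehat Y}-o_P(n).
\end{equation}
Apply Theorem 1 at $t=1$ and $t=1\pm\varepsilon$, and let
$\varepsilon\to0$. This gives the first limit in (a), and the second follows
by expanding $\|\widehat Y-S\|^2$. As $R_t$ is convex in $t$, so is $r$. By
Theorem 2 its minimum is $r(0)=(\sqrt b+\sqrt{\kappa a})^2$. Hence $r'(1)>0$
exactly when $r(1)>r(0)$.

In case (b), Theorems 1 and 2 give
\[
R_t-R_1\le\Phi(t\theta_0)-\Phi(0)+o_P(n)=O(n(t-1)^2)+o_P(n),
\]
so (\ref{sub}) implies $\ip S{\widehat Y}=o_P(n)$. Case (c) is (a) with
$r(t)=\lim\Phi(t\theta)/n$.

\subsection{Proof of Theorem 4.}

The canonical correlations depend on $Y$ only through its column space. So we
may take $Y=E$ standard.

Fix a finite grid in $(\lim\alpha,\pi/2)$. With probability tending to one,
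Lemma 2(b) holds for all the spaces of Lemma 1(d), all $J$, and all $\omega_j$
in the grid. Given $\beta$, let $F=F(\beta)M$ be the matrix of its orthonormal
canonical variates. There are vectors $\xi_j$ with
$\|f_j-E\xi_j\|^2=1-\rho_j^2$ and $\|E\xi_j\|\le1$, so that
$\|\xi_j\|=O_P(1)$ uniformly in $\beta$. Let $\omega_j$ be the largest grid
point not above $\arcsin\rho_j$, and let $J$ be the set of indices for which
it exists. Apply Lemma 2(b) to the projection of $F$ on the nearest space of
the family. Since $1-\rho_j^2\le\cos^2\omega_j$ and $\tr\Omega=1$,
\[
\sum_{j\in J}\sin^2(\omega_j-\alpha)\le b+O(\delta)+o_P(1).
\]
Letting $\delta\to0$ and refining the grid, we obtain
\begin{equation}\label{ball}
\sup_\beta\sum_ju_j(\beta)\le b+o_P(1).
\end{equation}

To prove (b) we may assume by continuity that all $b_j>0$, and change them by
$o(1)$ so that they add up to $p/n$. Write $b_j=\sin^2\phi_j$ and
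$\omega_j=\alpha+\phi_j$, which is smaller than $\pi/2$ because $a+b<1$. Take
$\cV$ from Lemma 1(b). For a standard $Z$ with columns $z_j$, put
$F=(\Pi Z)\diag(b_j)^{-1/2}$. It has the column space of some $F(\beta)$, and
\[
\Ex F'F=\Ex Z'Z=I,\qquad\Ex F'Z=\diag(\sin\phi_j).
\]
Define $e_j$ by $z_j=f_j\sin\phi_j+e_j\cos\phi_j$. The Gram matrix of the
$2\kappa$ vectors $f_j,e_j$ has expectation $I$, and it converges to $I$ by
(\ref{conc}). Let $V$ have columns $v_j=f_j\cos\omega_j-e_j\sin\omega_j$. It is
a bounded linear function of $Z$ with $\Ex V'V=I$, and
\[
z_j+\sqrt a\,v_j=\cos\alpha\,(f_j\sin\omega_j+e_j\cos\omega_j).
\]
By (\ref{c1}), up to errors $O(\eta)+o_P(1)$, the matrix $EU/\cos\alpha$ has
orthonormal columns and $F'EU/\cos\alpha=\diag(\sin\omega_j)$. Its columns
belong to the column space of $E$, and enlarging a space cannot reduce the
canonical correlations. Hence $\rho_j(\beta)\ge w(b_j)-O(\eta)-o_P(1)$ for all
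$j$. As $\sum_jb_j=b$, the reverse inequalities follow from (\ref{ball}). This
proves (b), and (b) together with (\ref{ball}) gives (a).

\subsection{Proof of Theorem 5.}

We have $-\log(1-\rho_j^2)\le\psi(u_j)$, with equality if $\rho_j\ge\sqrt a$.
The function $\psi$ is continuous and increasing on $[0,1-a)$, and $b<1-a$.
So the two statements on convergence follow from Theorem 4 and compactness.

With $x=\sin^2\phi$ and $\alpha=\arcsin\sqrt a$,
\[
\psi'(x)=\frac{2\tan(\alpha+\phi)}{\sin2\phi},\qquad
\frac{d}{d\phi}\log\psi'(x)=\frac2{\sin(2\alpha+2\phi)}-2\cot2\phi .
\]
The last expression is positive for $\phi\ge\pi/4$. For $\phi<\pi/4$ it has
the sign of $\tan2\phi-\sin(2\alpha+2\phi)$, which is strictly increasing. As
$\psi'\to\infty$ at both ends of $(0,1-a)$, there is $x_*$ such that $\psi$ is
strictly concave before $x_*$ and strictly convex after it.

Let $k\ge1$. At a maximizer of (\ref{Lstar}) all the coordinates are positive,
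because $\psi'(0+)=\infty$, and they have the same value of $\psi'$. By strict
convexity at most one of them exceeds $x_*$, and by strict concavity the
others are equal. So a maximizer is either the equal split, which requires
$b\le\kappa x_*$, or has the form given in (b), which requires $b>x_*$.

Consider the continuous function $g(b)=L^*-\kappa\psi(b/\kappa)\ge0$. Let
$b<\kappa x_*$, and let $x\le b/\kappa$ be the smallest coordinate of a
maximizer. By increasing this coordinate we see that the lower right
derivative of $g$ is at least $\psi'(x)-\psi'(b/\kappa)$. This is nonnegative,
and it is positive if the maximizer is unequal. Therefore, once there is an
unequal maximizer, the equal split is not optimal for any larger $b$.

Let $b_*$ be the infimum of the values of $b$ that have an unequal maximizer.
As $b\uparrow1-a$ we have $L^*\ge\psi(b)\to\infty$, whereas
$\kappa\psi(b/\kappa)$ stays bounded. Thus $b_*<1-a$, and the largest
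coordinate tends to $1-a$, so that the others tend to zero. This completes the
proof.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item A convex Gaussian min-max theorem for matrix variables. Preprint,
arXiv:2612.44434.
\item A matrix Gordon inequality for non-convex min-max problems via nested
Gibbs measures. Preprint, arXiv:2612.20278.
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the
largest eigenvalue for nonnull complex sample covariance matrices.
\emph{Ann. Probab.} 33, 1643--1697.
\item Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix
concentration inequalities and free probability. \emph{Invent. Math.} 234,
419--487. arXiv:2108.06312.
\item Bandeira, A. S., Cipolloni, G., Schr\"oder, D. and van Handel, R. (2024).
Matrix concentration inequalities and free probability II. Two-sided bounds
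and applications. arXiv:2406.11453.
\item Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and
vectors of low rank perturbations of large rectangular random matrices.
\emph{J. Multivariate Anal.} 111, 120--135.
\item Bolthausen, E. (2014). An iterative construction of solutions of the TAP
equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}
325, 333--366.
\item Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of
reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39,
1282--1309.
\item Franks, C. (2018). Operator scaling with specified marginals.
\emph{Proc. 50th ACM Symposium on Theory of Computing}.
\item Geman, S. (1980). A limit theorem for the norm of random matrices.
\emph{Ann. Probab.} 8, 252--261.
\item Gurvits, L. (2004). Classical complexity and quantum entanglement.
\emph{J. Comput. System Sci.} 69, 448--484.
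\item Johnstone, I. M. (2008). Multivariate analysis and Jacobi ensembles:
largest eigenvalue, Tracy--Widom limits and rates of convergence.
\emph{Ann. Statist.} 36, 2638--2716.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum
problems. \emph{Canad. J. Math.} 12, 363--366.
\item Lehner, F. (1999). Computing norms of free operators with matrix
coefficients. \emph{Amer. J. Math.} 121, 453--486.
\item Onatski, A. and Wang, C. (2018). Alternative asymptotics for
cointegration tests in large VARs. \emph{Econometrica} 86, 1465--1478.
\item Pe\~na, D., Smucler, E. and Yohai, V. J. (2019). Forecasting multiple
time series with one-sided dynamic principal components. \emph{J. Amer.
Statist. Assoc.} 114, 1683--1694.
\item Pe\~na, D. and Yohai, V. J. (2016). Generalized dynamic principal
components. \emph{J. Amer. Statist. Assoc.} 111, 1121--1131.
\item Pe\~na, D. and Yohai, V. J. (2025). Forecasting high dimensional time
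series with dynamic dimension reduction. arXiv:2509.19418.
\item Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a
set of polynomials. \emph{C. R. Acad. Sci. Paris} 316, 573--577.
\item Smucler, E. (2019). Consistency of generalized dynamic principal
components in dynamic factor models. \emph{Statist. Probab. Lett.} 154.
arXiv:1710.11286.
\item Wachter, K. W. (1980). The limiting empirical measure of multiple
discriminant ratios. \emph{Ann. Statist.} 8, 937--957.
\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear
manifolds. \emph{Trans. Amer. Math. Soc.} 133, 167--178.
\end{list}

\end{document}
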